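# On Data-Independent Random Features of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel can be approximated at precision $\lambda$ with about $d(\lambda)$ random features, where $d(\lambda)$ is its number of degrees of freedom, provided that the features are drawn from a distribution adapted to the data and to $\lambda$. We show that for the usual kernels this adaptation is unnecessary. A product of logarithmically many layers of Fourier features defines an explicit random function of which $O(d(\lambda))$ independent copies suffice, for every data distribution on $\mathbb R^D$. A structured variant gives a two-sided spectral approximation with $n=O(d(\lambda)+\log(1/\lambda))$ features, all computed in time $D+n$ up to logarithmic factors. The results cover the Gaussian, Laplace, Matérn and Cauchy kernels, with no condition on the radius or the moments of the data, as well as the distance kernel and kernels of rectified linear networks. We also show that in high dimension no data-independent choice of ordinary weighted Fourier features has the same guarantee.

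## 1 Introduction

Random features (Rahimi and Recht, 2007) turn a kernel method into a linear method. The feature map is cheap to evaluate and is drawn before any data are seen, so it can be applied to a stream or shared between machines. Its weakness is its size: precision $\lambda$ may require of the order of $1/\lambda$ features.

Bach (2017) showed that $d(\lambda)\log d(\lambda)$ features are enough, and that this is nearly optimal. The degrees of freedom $d(\lambda)$ can be as small as a power of $\log(1/\lambda)$. However, his features are sampled from a leverage score distribution. As he points out, this distribution is hard to compute, since it involves inverting an operator that depends on the law of the data, and it changes with $\lambda$. Later data-independent constructions are restricted to low dimension, or have a cost that is polynomial in the radius of the data (Section 3.3). This leaves the question of whether a feature map can be at once data-independent, of optimal size and fast.

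We answer this question positively. Our contributions are the following:

- In Section 3 we define a random feature by multiplying Fourier features of a root of the Gaussian kernel. It extends to the class of kernels described in Section 2.
- In Section 4.1 we prove that $O(d(\lambda))$ independent copies approximate the unit ball of the reproducing kernel Hilbert space, for every data distribution. This is the guarantee of Bach (2017), without importance sampling and without the logarithmic factor.
- In Section 4.2 we prove our main result: a data-independent two-sided approximation of optimal size, evaluated in time nearly linear in the size of its input and output.
- In Section 4.3 we show that weighted Fourier features can be exponentially less efficient, however their frequencies are drawn. Sections 4.4 and 5 give consequences for supervised learning, principal component analysis and quadrature.

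## 2 Kernels and Their Approximation by Features

Throughout, $\mathcal X$ is a Borel subset of $\mathbb R^D$ and $k$ is a continuous positive definite kernel on $\mathcal X$ with $k(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal F$. The data distribution $\rho$ is an arbitrary probability measure on $\mathcal X$. Running times count real arithmetic operations, evaluations of elementary functions, and draws of standard scalar random variables.

### 2.1 Integral operators and degrees of freedom

The operator $(\Sigma f)(x)=\int k(x,y)f(y)\,d\rho(y)$ on $L_2(\rho)$ is positive semi-definite and has trace at most one. We denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and set
$$d(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}.$$
A feature map $\psi:\mathcal X\to\mathbb R^n$ defines the kernel $\psi(x)^\top\psi(y)$, whose operator is $\hat\Sigma=\sum_i\psi_i\otimes\psi_i$.

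**Goals.** We look for a random $\psi$, whose law does not depend on $\rho$, such that with high probability
$$(1-\varepsilon)(\Sigma+\lambda I)\preccurlyeq\hat\Sigma+\lambda I\preccurlyeq(1+\varepsilon)(\Sigma+\lambda I).\tag{1}$$
The left inequality controls the approximation of functions in $\mathcal F$. For an empirical measure $\rho$, Eq. (1) is the spectral approximation of the kernel matrix studied by Avron et al. (2017).

If computation is ignored, sample paths of the Gaussian process with covariance $k$ solve this problem. Such a path is an infinite-dimensional object, and the difficulty is to replace it by a function that is cheap to evaluate everywhere.

### 2.2 Admissible kernels

Let $k_G(x,y)=\exp(-\|x-y\|^2/2)$. We call $k$ *admissible*, with constant $C_k$, if for every $\eta\in(0,1/2]$ there is a kernel
$$k_\eta(x,y)=\sum_{j=1}^J\ \sum_{\nu,\nu'=1}^3c_{j\nu}c_{j\nu'}\,k_G(t_{j\nu}x,\,t_{j\nu'}y),\qquad c_{j\nu},t_{j\nu}\in\mathbb R,\tag{2}$$
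such that, with $b_j=(\sum_\nu|c_{j\nu}|)^2$ and $b=\max\{1,\sum_jb_j\}$,
$$\sup_{x,y\in\mathcal X}|k(x,y)-k_\eta(x,y)|\le\eta,\qquad J\le C_k\log^2(1/\eta),\qquad b\le\eta^{-C_k}.$$
The numbers $c_{j\nu}$ and $t_{j\nu}$ depend only on $k$ and $\eta$, and we treat them as precomputed.

**Examples.** The following kernels are admissible with a constant independent of $D$ (see Appendix A).

- *Radial kernels on all of $\mathbb R^D$*, of the form $\int e^{-s\|x-y\|^2/2}d\mu(s)$, where $\mu$ is a probability measure with $\int(s^a+s^{-a})d\mu(s)<\infty$ for some $a>0$. Apart from this moment condition, these are all the normalized radial kernels that are positive definite in every dimension (Schoenberg, 1938). They include the Gaussian, Laplace and Matérn kernels, $\exp(-\|x-y\|^\alpha)$ for $0<\alpha\le2$, and $(1+\|x-y\|^2)^{-\beta}$ for $\beta>0$.
- *The distance kernel* $\frac12(\|x\|+\|y\|-\|x-y\|)$ on the unit ball.
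- *Neural network kernels on the unit sphere*: the arc-cosine kernels of orders zero and one (Cho and Saul, 2009), and the tangent kernel of a rectified linear network with one hidden layer.

## 3 Multiplicative Fourier Features

### 3.1 Construction

Fix a depth $L$ and a width $m$. Let $W_1,\dots,W_L\in\mathbb R^{m\times D}$ and $G_1,\dots,G_L\in\mathbb R^{m\times m}$ have independent standard Gaussian entries. Starting from $h_0(x)=(1,\dots,1)^\top$, define
$$h_l(x)=\exp\big(\mathrm i\,W_lx/\sqrt L\big)\odot\big(G_lh_{l-1}(x)/\sqrt m\big)\in\mathbb C^m,\tag{3}$$
where the exponential and the product $\odot$ act entrywise. By induction, each coordinate satisfies
$$\mathbb E\,h_{l,i}(x)\overline{h_{l,i}(y)}=k_G(x,y)^{l/L}.$$
Thus each coordinate of $h_L$ is an unbiased feature for $k_G$.

For an admissible kernel we take $J$ independent networks $h^{(j)}$ and independent uniform angles $\theta_j$, and set
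$$H_{j,i}(x)=\sum_{\nu}c_{j\nu}\,h^{(j)}_{L,i}(t_{j\nu}x),\qquad\varphi(x)=\sqrt2\sum_{j=1}^J\operatorname{Re}\big(e^{\mathrm i\theta_j}H_{j,1}(x)\big).\tag{4}$$
Then $\mathbb E\,\varphi(x)\varphi(y)=k_\eta(x,y)$. For the Gaussian kernel we have $J=b=1$ and $k_\eta=k$.

### 3.2 Why depth helps

For the Gaussian kernel, $\langle f,\Sigma f\rangle$ is the mean of
$$F(\omega)=\Big|\int e^{\mathrm i\omega^\top x}f(x)\,d\rho(x)\Big|^2$$
over a standard Gaussian frequency $\omega$. This mean may come from a set of frequencies of probability about $\lambda$. Plain sampling misses that set, and leverage scores serve to locate it.

The network does not need to locate it. Expanding Eq. (3) gives one frequency for each path through the layers, and hence exponentially many frequencies. Each of them is standard Gaussian, and two typical paths give frequencies with correlation $\theta\approx1/m+1/L$. If $F\le B\,\mathbb EF$, Gaussian hypercontractivity gives
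$$\mathbb E\,F(\omega)F(\omega')\le B^{2\theta}(\mathbb EF)^2$$
in every dimension. With $B=1/\lambda$, a width and a depth of order $\log(1/\lambda)$ make the factor $B^{2\theta}$ bounded. The argument uses no regularity of $F$, which is why the radius of the data plays no role.

### 3.3 Related work

**Sampling frequencies.** Rudi and Rosasco (2017) extended the analysis of leverage score sampling to fast rates for least squares. Avron et al. (2017) showed that plain Fourier features can need of the order of $1/\lambda$ samples for Eq. (1). They also gave a better distribution for bounded data, with a bound that is exponential in $D$. Erdélyi et al. (2020) removed the dependence on the radius for the Gaussian and Cauchy kernels in dimension one.

**Sketching polynomial expansions.** The closest earlier result is due to Ahle et al. (2020), who sketch a Taylor expansion of the Gaussian kernel. Their embedding is data-independent and its size is linear in $d(\lambda)$, up to logarithms and a polynomial in the radius of the data. Phillips and Tai (2020) and Song et al. (2021) give related constructions that also depend on the radius. This dependence is particularly costly for non-smooth kernels: writing the Laplace kernel as a mixture of Gaussians makes the effective radius a power of $1/\lambda$, even for data in the unit ball. To our knowledge, Proposition 2 is the first data-independent embedding of nearly optimal size and cost in arbitrary dimension, both for the Gaussian kernel on unrestricted data and for the Laplace and Matérn kernels.

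**Data-dependent methods.** Nyström sampling (Musco and Musco, 2017) and adaptive feature sampling (Woodruff and Zandieh, 2020) reach nearly $d(\lambda)$ features after inspecting the data.

**Origin of the ingredients.** Architectures like Eq. (3) appear as trainable multiplicative filter networks (Fathony et al., 2021) and in quantum models (Schuld et al., 2021). The coefficients of the paths form a tensor-train random projection (Rakhshan and Rabusseau, 2020). Bounding a sample covariance from below using only low moments follows Koltchinskii and Mendelson (2015) and Oliveira (2016). Fast structured frequency matrices were introduced by Le et al. (2013), and Kac's walk was analyzed as a fast random projection by Jain et al. (2022). The main new steps are Lemma 4, which combines the product structure with hypercontractivity, and the replacement of all Gaussian matrices through Lemma 5.

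## 4 Theoretical Analysis

The constructions depend on a floor $\lambda_0\in(0,1/2]$ for the precision, which enters the running time only through its logarithm.

### 4.1 Upper bound for independent features

**Proposition 1 (Approximation of the unit ball of $\mathcal F$).** *Let $k$ be admissible. Define $\varphi$ by Eq. (4) with*
$$\eta=\lambda_0/8,\qquad L=\lceil4\log_2(b/\lambda_0)\rceil,\qquad m=12L.$$
*There are absolute constants $\kappa$ and $C$ such that the following holds for every $\rho$ and every $\lambda\ge\lambda_0$.*

*(a) For all $f\in L_2(\rho)$, we have $\mathbb E\langle f,\varphi\rangle^4\le\kappa\,\langle f,(\Sigma+\lambda I)f\rangle^2$.*

*(b) Let $\delta\in(0,1)$, let $\varphi_1,\dots,\varphi_n$ be independent copies of $\varphi$, and let $\hat\Sigma=\frac1n\sum_i\varphi_i\otimes\varphi_i$. If*
$$n\ge C\big(d(\lambda)+\log(2/\delta)\big),$$
*then with probability at least $1-\delta$ we have $\hat\Sigma+\lambda I\succcurlyeq\frac12(\Sigma+\lambda I)$ and*
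$$\sup_{\|f\|_{\mathcal F}\le1}\ \inf_{\|\beta\|_2^2\le2/n}\Big\|f-\sum_{i=1}^n\beta_i\varphi_i\Big\|^2_{L_2(\rho)}\le2\lambda.$$

The proof is in Appendix B.2. One feature costs $O(JL^2(D+L))$ operations. For the Gaussian kernel this is $O(D\log^2(1/\lambda_0)+\log^3(1/\lambda_0))$, against $O(D)$ for a Fourier feature. The same sequence of features serves every $\lambda\ge\lambda_0$, so the precision can be improved by appending features.

### 4.2 Two-sided approximation in nearly linear time

Computing $n$ independent features costs about $nD$ operations. Our main result brings this down to about $n+D$ and gives both sides of Eq. (1).

**Proposition 2 (Fast data-independent embedding).** *Let $k$ be admissible, let $\varepsilon,\delta\in(0,1/2]$ and $\bar d\ge1$, and set $\Lambda=\log\frac{2\bar d}{\lambda_0\varepsilon\delta}$. There is a random map $\psi:\mathcal X\to\mathbb R^n$, with*
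$$n=\big\lceil C\varepsilon^{-2}(\bar d+\Lambda)\big\rceil,$$
*whose law depends only on $k,D,\lambda_0,\varepsilon,\delta,\bar d$, and which has the following properties.*

*(a) It can be sampled, stored, and evaluated at any point, at cost $C(D+n)(\Lambda+\log D)^c$.*

*(b) For every $\rho$ and every $\lambda\ge\lambda_0$ with $d(\lambda)\le\bar d$, Eq. (1) holds with probability at least $1-\delta$.*

*Here $c$ is an absolute constant and $C$ depends only on $C_k$.*

**Sketch of proof.** We use networks of width $\bar d/\varepsilon^2$ times logarithmic factors, keep all their outputs, and compress these with a last Gaussian matrix. Revealing the layers one at a time gives a martingale of operators. Its increments are controlled by the moment bound behind Proposition 1, and this bounds a trace moment of logarithmic order of the error.

That trace moment involves the matrices $G_l$ only through monomials of low degree, and the matrices $W_l$ only through their characteristic functions. We build matrices with fast multiplication that imitate Gaussian matrices in both respects, uniformly over all arguments of the characteristic function. The details are in Appendices B.3 and B.4.

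### 4.3 Lower bounds

If $\hat\Sigma$ has rank at most $n$ and $\hat\Sigma+\lambda I\succcurlyeq\frac12(\Sigma+\lambda I)$, then $\mu_{n+1}\le\lambda$. Every feature map, even one that depends on $\rho$, therefore needs as many features as there are eigenvalues above $\lambda$. For polynomial or geometric decays this number is of order $d(\lambda)$ (Bach, 2017, Section 4.2). The dependence on $d(\lambda)$ in Propositions 1 and 2 is thus optimal up to a constant. The evaluation time in Proposition 2 matches, up to logarithms, the time needed to read $x$ and write $\psi(x)$.

One might hope to obtain the same guarantee from a well-designed distribution of frequencies. The next result, proved in Appendix B.5, excludes this.

**Proposition 3 (Lower bound for weighted Fourier features).** *There are absolute constants $c,\lambda_*>0$ with the following property. Let $k=k_G$, $\lambda\le\lambda_*$ and $D\ge\log(1/\lambda)$. Consider*
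$$\hat k(x,y)=\sum_{i=1}^nw_i\cos\big(\omega_i^\top(x-y)\big),$$
*where the weights $w_i\ge0$ and the frequencies $\omega_i$ have any joint law. Suppose that for every $\rho$ supported on at most $\log(1/\lambda)$ points, the operator of $\hat k$ satisfies Eq. (1) with $\varepsilon=1/2$, with probability at least $1-\lambda$. Then $n\ge\lambda^{-c}$.*

For the same task, at the same confidence level, Proposition 2 uses $O(\log(1/\lambda))$ features.

### 4.4 Learning with random features

Consider $N\ge2$ independent observations, a $G$-Lipschitz loss, and the corresponding expected risk $\mathcal R$. Take $\lambda_0=1/N$ and
$$n\ge C\big(d(1/N)+\log2N\big)$$
features from Proposition 1. Let $\hat f=\sum_i\hat\beta_i\varphi_i$ minimize the empirical risk subject to $\|\beta\|_2^2\le2F^2/n$. Then
$$\mathbb E\,\mathcal R(\hat f)\le\inf_{\|f\|_{\mathcal F}\le F}\mathcal R(f)+\frac{7GF}{\sqrt N}.$$

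To see this, split the error as in Bach (2017, Section 4.5). Since $\mathbb E\varphi(x)^2\le2$, the expected Rademacher complexity is at most $2F/\sqrt N$, so the estimation error is at most $4GF/\sqrt N$. For the approximation error, apply Proposition 1 with $\delta=N^{-1/2}$ and take $\beta=0$ when it fails. This gives at most $(\sqrt2+1)GF/\sqrt N$.

The savings that Bach obtained from the optimized distribution are therefore available without access to $\rho$.

## 5 Further Consequences

We write $\tilde O$ for bounds that hold up to logarithmic factors.

**Kernel matrices.** For any $N$ points with kernel matrix $K$, and any $\bar d\ge \max\{1,d(\lambda)\}$, Proposition 2 produces a matrix $Z\in\mathbb R^{N\times n}$ such that $ZZ^\top+N\lambda I$ is within a factor $1\pm\varepsilon$ of $K+N\lambda I$. It takes one pass over the data and time $\tilde O(ND+N\bar d/\varepsilon^2)$. Each row of $Z$ depends only on its own data point.

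**Principal components with relative error.** Fix a rank $r$ and let $E_r=\sum_{i>r}\mu_i$. For $\lambda=\max\{E_r/r,\lambda_0\}$ we have $d(\lambda)\le2r$. We can therefore apply Proposition 2 with $\bar d=2r$, without knowing $\lambda$.

Let $P$ and $\hat P$ be leading rank-$r$ eigenprojectors of $\Sigma$ and $\hat\Sigma$, and let $\Pi$ project onto the sum of their ranges. Set $\hat E=\operatorname{tr}(I-\hat P)\Sigma$. Since $P-\hat P=(\Pi-\hat P)-(\Pi-P)$ is a difference of projectors of rank at most $r$, Eq. (1) gives
$$\hat E-E_r\le\operatorname{tr}(P-\hat P)(\Sigma-\hat\Sigma)\le\varepsilon(\hat E+E_r+2r\lambda).$$
Hence
$$\hat E\le(1+8\varepsilon)E_r+2r\lambda_0.$$
On $N$ arbitrary points, kernel principal component analysis thus reduces in time $\tilde O(ND+Nr/\varepsilon^2)$ to the linear problem in dimension $\tilde O(r/\varepsilon^2)$.

**Quadrature errors.** For probability measures $P$ and $Q$, let $M=\sup_{\|f\|_{\mathcal F}\le1}\int f\,d(P-Q)$. This is the worst-case error of $Q$ as a quadrature rule for $P$. Let $Y=\int\varphi\,d(P-Q)$. Proposition 1(a), with $\rho=(P+Q)/2$, gives
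$$\mathbb EY^4\le\kappa(M^2+4\lambda_0)^2,\qquad\text{while}\qquad|\mathbb EY^2-M^2|\le\lambda_0/2.$$
A median of means over $O(\varepsilon^{-2}\log(1/\delta))$ features then estimates $M^2$ within $\varepsilon M^2+3\lambda_0$, with probability $1-\delta$. For discrete measures, very small errors can thus be measured to relative accuracy in nearly linear time.

## 6 Conclusion

For radial kernels and the other kernels of Section 2.2, the optimal number of random features is attained by a data-independent map that runs in nearly linear time. Depth takes over the role of leverage scores.

We have not optimized the constants or the logarithmic factors, which are large in Proposition 2, and we make no claim about empirical performance. Our running time is linear in $D$ rather than in the number of non-zero coordinates of the input. Obtaining the latter, and treating translation-invariant kernels with an arbitrary spectral measure, remain open.

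## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*, 2017.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017. arXiv:1502.06800.
- A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.
- W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NIPS*, 2009.
- T. Erdélyi, C. Musco, C. Musco. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020.
- R. Fathony, A. Sahu, D. Willmott, J. Z. Kolter. Multiplicative filter networks. *ICLR*, 2021.
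- V. Jain, N. Pillai, A. Sah, M. Sawhney, A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. *Ann. Appl. Probab.*, 2022.
- V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
- Q. Le, T. Sarlós, A. Smola. Fastfood: approximating kernel expansions in loglinear time. *ICML*, 2013.
- D. Maslen. The eigenvalues of Kac's master equation. *Math. Z.*, 2003.
- C. Musco, C. Musco. Recursive sampling for the Nyström method. *NIPS*, 2017.
- R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, 2016.
- J. Phillips, W. M. Tai. The GaussianSketch for almost relative error kernel distance. *RANDOM*, 2020.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
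- B. Rakhshan, G. Rabusseau. Tensorized random projections. *AISTATS*, 2020.
- A. Rudi, L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.
- I. Schoenberg. Metric spaces and completely monotone functions. *Ann. Math.*, 1938.
- M. Schuld, R. Sweke, J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. *Phys. Rev. A*, 2021.
- J. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 1985.
- Z. Song, D. Woodruff, Z. Yu, L. Zhang. Fast sketching of polynomial kernels of polynomial degree. *ICML*, 2021.
- D. Woodruff, A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. *ICML*, 2020.

## Appendix A. Examples of admissible kernels

**Discretizing a mixture.** We use a standard exponential sum approximation. Let $\mu$ be a positive measure on $[\eta^C,\eta^{-C}]$ with mass at most $\eta^{-C}$. For every $r\ge0$, the function $s\mapsto e^{-sr}$ is analytic and bounded by one on $\operatorname{Re}s\ge0$. On an interval $[u,2u]$, it is therefore within $3^{-q}$ of its Taylor polynomial of degree $q$ at $3u/2$.

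On each dyadic interval, Carathéodory's theorem replaces $\mu$ by a positive measure with at most $q+1$ atoms and the same moments up to order $q$. With $q=O(\log(1/\eta))$, we obtain a positive measure $\mu'$ with $O(\log^2(1/\eta))$ atoms and the same mass as $\mu$, such that
$$\sup_{r\ge0}\Big|\int e^{-sr}d(\mu-\mu')(s)\Big|\le\eta.$$
Each example below is built from positive mixtures of kernels $q_s$. Each $q_s$ has the form of one term of Eq. (2), and is a bounded combination of at most four such exponentials. It remains to check that truncating the mixture to $[\eta^C,\eta^{-C}]$ costs $O(\eta)$.

**Radial kernels.** Take $q_s(x,y)=k_G(\sqrt s\,x,\sqrt s\,y)$. Markov's inequality controls the truncation.

**Distance kernel.** Take $t=(\sqrt s,0)$ and $c=(1,-1)$. Then
$$\|x\|+\|y\|-\|x-y\|=(2\pi)^{-1/2}\int_0^\infty q_s(x,y)\,s^{-3/2}ds,$$
and $|q_s|=O(\min\{s,1\})$ on the unit ball.

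**Kernels on the sphere.** With $\tau=x^\top y$, the three kernels are
$$k_0=\frac12+\frac{\arcsin\tau}{\pi},\qquad k_1=\frac1\pi+\int_0^\tau k_0,\qquad\frac{k_1+\tau k_0}{2}.$$
Take $t=(\sqrt s,-\sqrt s,0)$. The coefficients $c=(\frac12,-\frac12,0)$ give $e^{-s}\sinh(s\tau)$, and the coefficients $c=(\frac12,\frac12,-e^{-s/2})$ give $e^{-s}(\cosh(s\tau)-1)$. Constants correspond to $t=0$, and $\tau$ is within $\eta$ of $\sinh(\eta\tau)/\eta$.

The Bessel function $K_0$ satisfies $\frac2\pi\int_0^\infty K_0(s)\cosh(s\tau)ds=(1-\tau^2)^{-1/2}$. Let $w(s)=2K_0(s)/(\pi s)$, which is positive and decreasing. Integrating in $\tau$, and by parts in $s$, gives
$$\arcsin\tau=\int_0^\infty\sinh(s\tau)\,w(s)\,ds,\qquad\int_0^\tau\arcsin=\int_0^\infty(\cosh(s\tau)-1)\,\frac{w(s)}s\,ds,$$
$$\tau\arcsin\tau=\int_0^\infty(\cosh(s\tau)-1)\,(-w'(s))\,ds.$$
Uniformly in $|\tau|\le1$, the integrands are $O(\log(1/s))$ at zero and $O(s^{-3/2})$ at infinity. The truncated mixing measures have mass polynomial in $1/\eta$.

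## Appendix B. Proofs

For a scalar random variable, $\|\cdot\|_p$ is its $L_p$-norm. For a random self-adjoint operator, we write $[\![X]\!]_p=(\mathbb E\operatorname{tr}|X|^p)^{1/p}$, which is a norm.

Let $\Sigma'$ be the operator of $k_\eta$, and set
$$R=(\Sigma+\lambda I)^{-1},\qquad A=R^{1/2}\Sigma R^{1/2},\qquad A'=R^{1/2}\Sigma'R^{1/2},\qquad\hat A=R^{1/2}\hat\Sigma R^{1/2}.$$
Eq. (1) then reads $\|\hat A-A\|_{\rm op}\le\varepsilon$. We have $\|\Sigma'-\Sigma\|_{\rm HS}\le\eta$, $|\operatorname{tr}(\Sigma'-\Sigma)|\le\eta$ and $R=(I-A)/\lambda$. For $\eta\le\lambda$, it follows that
$$\|A'-A\|_{\rm HS}\le\eta/\lambda,\qquad\|A'\|_{\rm op}\le2,\qquad\operatorname{tr}A'\le2d(\lambda)+1.\tag{5}$$

### B.1 Moments of one unit

For a path $\pi=(i_0,\dots,i_l)\in\{1,\dots,m\}^{l+1}$, let
$$\alpha_\pi=m^{-l/2}\prod_{s=1}^lG_s(i_s,i_{s-1}),\qquad\omega_\pi=L^{-1/2}\sum_{s=1}^lW_s(i_s,\cdot).$$
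Then $h_{l,i}(x)=\sum_{\pi:i_l=i}\alpha_\pi e^{\mathrm i\omega_\pi^\top x}$. Given a bounded continuous map $u$ from $\mathbb R^D$ to a complex Hilbert space, define
$$\xi_{l,i}(\omega)=\sum_{\pi:i_l=i}\alpha_\pi\,u(\omega_\pi+\omega),\qquad X_{l,i}=\mathbb E_\omega\big[\xi_{l,i}(\omega)\otimes\xi_{l,i}(\omega)\big].$$
Here $\omega\sim\mathcal N(0,(1-l/L)I)$ accounts for the layers not yet revealed, and $\xi\otimes\xi$ is the positive rank-one operator with trace $\|\xi\|^2$.

**Lemma 4.** *Let $p\ge2$ be an integer, $B\ge2$, $L\ge2p\log_2B$ and $m\ge6pL$. Suppose that $\mathbb E\|u(Z)\|^2\le a$ for $Z\sim\mathcal N(0,I)$, and that $\sup\|u\|^2\le Ba$. Then $\|\operatorname{tr}X_{l,i}\|_p\le4pa$ for $1\le l\le L$.*

*Proof.* **A Gaussian Hölder inequality.** Let $Z_1,\dots,Z_q$ be jointly Gaussian standard vectors with cross-covariances $\theta_{ef}I$, where $\theta_{ef}\ge0$. Let $r_e=\sum_f\theta_{ef}$. For bounded $F\ge0$,
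$$\mathbb E\prod_eF(Z_e)\le\prod_e\|F(Z)\|_{r_e}.\tag{6}$$
This is a case of Theorem 1 of Chen et al. (2015), and we recall a proof.

We may assume that $F$ is bounded away from zero. Realize the $Z_e$ as the values at time one of correlated Brownian motions. Let $M_e$ be the martingale with final value $F(Z_e)^{r_e}$, and write $dM_e=r_eM_e\,y_e^\top dZ_e$. By Itô's formula, the drift of $\prod_eM_e^{1/r_e}$ is a positive multiple of
$$\sum_{e,f}\theta_{ef}\,y_e^\top y_f-\sum_er_e\|y_e\|^2=-\frac12\sum_{e,f}\theta_{ef}\|y_e-y_f\|^2\le0.$$
This gives Eq. (6).

**Expansion over paths.** Write $(\operatorname{tr}X_{l,i})^p$ using $p$ independent copies $\omega_1,\dots,\omega_p$ of $\omega$. Expanding gives a sum over $2p$ paths $\pi_1,\dots,\pi_{2p}$ that end at $i$. The quantities $\mathbb E\prod_e\alpha_{\pi_e}$ are non-negative, so
$$\mathbb E(\operatorname{tr}X_{l,i})^p\le\sum_{\pi_1,\dots,\pi_{2p}}\mathbb E\Big[\prod_e\alpha_{\pi_e}\Big]\ \mathbb E\prod_e\|u(Z_e)\|,\qquad Z_e=\omega_{\pi_e}+\omega_{\lceil e/2\rceil}.$$

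Let $\mathbf i_s\in\{1,\dots,m\}^{2p}$ list the positions of the paths in layer $s$. For a pairing $\sigma$ of $\{1,\dots,2p\}$, write $\mathbf i\sim\sigma$ if $\mathbf i$ is constant on each pair. By Wick's formula, the expectation of the product of the entries of $G_s$ equals the number of pairings $\sigma$ with both $\mathbf i_{s-1}\sim\sigma$ and $\mathbf i_s\sim\sigma$.

In a non-zero term, each value $v$ therefore occurs in $\mathbf i_s$ an even number $2c_v$ of times. Define $N(\mathbf i_s)=\sum_v\binom{c_v}2$.

**Expectation over frequencies.** The vectors $Z_e$ are standard Gaussian. Their row sums $r_e$ equal $2(1-l/L)$ plus $1/L$ times the sum, over $s=1,\dots,l$, of the multiplicity of the position of $\pi_e$ in $\mathbf i_s$. Thus
$$r_e\ge2,\qquad\sum_e(r_e-2)=\frac8L\sum_{s=1}^lN(\mathbf i_s).$$
For $r\ge2$, the assumptions on $u$ give
$$(\mathbb E\|u(Z)\|^r)^{1/r}\le a^{1/2}B^{(r-2)/(2r)}\le a^{1/2}B^{(r-2)/4}.$$
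Let $\beta=B^{2/L}$, so that $\beta^p\le2$. By Eq. (6),
$$\mathbb E(\operatorname{tr}X_{l,i})^p\le a^pm^{-pl}\sum_{\sigma_1,\dots,\sigma_l}\ \sum_{\mathbf i_0,\dots,\mathbf i_{l-1}}\ \prod_{s=1}^l1\{\mathbf i_{s-1}\sim\sigma_s,\ \mathbf i_s\sim\sigma_s\}\,\beta^{N(\mathbf i_s)}.$$

**Counting.** A vector $\mathbf i$ is compatible with $\prod_v(2c_v-1)!!$ pairings. Let
$$Q=\mathbb E\prod_v(2c_v-1)!!\,\beta^{\binom{c_v}2},$$
where now the $c_v$ are the occupancy numbers of $p$ balls thrown uniformly into $m$ bins.

We sum in the order $\mathbf i_0,\sigma_1,\mathbf i_1,\sigma_2,\dots,\sigma_l$. The sum over $\mathbf i_0$ gives $m^p$. Each pair $(\sigma_s,\mathbf i_s)$ with $s<l$ gives $m^pQ$. Since $\mathbf i_l$ is constant, we obtain
$$\mathbb E(\operatorname{tr}X_{l,i})^p\le a^p\,Q^{l-1}\,(2p-1)!!\,\beta^{p(p-1)/2}.$$

Adding a ball to a bin that holds $c$ balls multiplies the product defining $Q$ by $(2c+1)\beta^c\le1+6c$. Hence $Q\le(1+6p/m)^p$, and $Q^{l-1}\le e^p$. Finally $(2p-1)!!\le p^p$ and $\beta^{p(p-1)/2}\le2^{p/2}$. The result follows from $\sqrt2\,e<4$. ∎

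### B.2 Proof of Proposition 1

**Part (a).** Let $\Sigma_j$ be the operator of the $j$-th term of Eq. (2), and let
$$e_{j,\omega}(x)=\sum_\nu c_{j\nu}e^{\mathrm it_{j\nu}\omega^\top x}.$$
The scalar function $u(\omega)=\int fe_{j,\omega}\,d\rho$ satisfies $\mathbb E|u(Z)|^2=\langle f,\Sigma_jf\rangle$ and $|u|^2\le b_j\|f\|^2$. Apply Lemma 4 with $p=2$, $l=L$, $B=b/\lambda_0$ and
$$a_j=\langle f,\Sigma_jf\rangle+\lambda_0\frac{b_j}b\|f\|^2.$$
Here $\operatorname{tr}X_{L,1}=|\int fH_{j,1}\,d\rho|^2$. Thus $\langle f,\varphi\rangle$ is a sum of independent symmetric variables $Y_j$ with $\|Y_j\|_4^2\le16a_j$. Since $\sum_ja_j\le2\langle f,(\Sigma+\lambda I)f\rangle$,
$$\mathbb E\langle f,\varphi\rangle^4\le3\Big(\sum_j\|Y_j\|_4^2\Big)^2\le3072\,\langle f,(\Sigma+\lambda I)f\rangle^2.$$

**Part (b).** The vectors $\zeta_i=R^{1/2}\varphi_i$ have second moment operator $A'$. By part (a), $\mathbb E\langle\zeta_i,v\rangle^4\le\kappa$ whenever $\|v\|\le1$.

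Let $T=2\kappa$ and $\chi(t)=\min\{t^2,T\}$. Since $t^2-\chi(t)\le t^4/(4T)$, Eq. (5) gives, for $\|v\|\le1$,
$$\mathbb E\chi(\langle\zeta_i,v\rangle)\ge\langle v,A'v\rangle-\tfrac18\ge\langle v,Av\rangle-\tfrac14.$$
The function $\chi$ is $2\sqrt T$-Lipschitz and takes values in $[0,T]$. By symmetrization, contraction and the bounded differences inequality, with probability at least $1-\delta$,
$$\sup_{\|v\|\le1}\Big[\mathbb E\chi(\langle\zeta_1,v\rangle)-\frac1n\sum_i\chi(\langle\zeta_i,v\rangle)\Big]\le4\sqrt{\frac{T\operatorname{tr}A'}n}+T\sqrt{\frac{\log(1/\delta)}{2n}}.$$
By Eq. (5), the right side is at most $1/4$ when $C$ is large enough. Then $\hat A\succcurlyeq A-\frac12I$, which is the operator inequality in the statement.

For $\|f\|_{\mathcal F}\le1$ we have $\langle f,Rf\rangle\le1$. The ridge regression identity gives
$$\min_\beta\Big\|f-\sum_i\beta_i\varphi_i\Big\|^2+n\lambda\|\beta\|_2^2=\lambda\langle f,(\hat\Sigma+\lambda I)^{-1}f\rangle\le2\lambda.$$
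This bounds both the error and the norm of the minimizer. ∎

### B.3 Fast matrices that imitate Gaussian matrices

**Lemma 5.** *Let $M\ge6$ be even, let $q\ge1$ be an integer, and let $\gamma\in(0,1/2]$. There is a random $M\times M$ matrix $U$ that can be sampled, stored and applied to a vector at cost $M\cdot\mathrm{poly}(q,\log M,\log(1/\gamma))$, and such that:*

*(i) the expectation of every monomial of degree at most $q$ in the entries of $U$ is within $\gamma$ of its value for a standard Gaussian matrix;*

*(ii) $\big|\mathbb Ee^{\mathrm i\langle V,U\rangle}-e^{-\|V\|_F^2/2}\big|\le\gamma$ for every $V\in\mathbb R^{M\times M}$.*

*Proof.* We use two known facts.

First, Householder reflections reduce a standard Gaussian matrix $\Gamma$ to a bidiagonal matrix $\Delta$ with independent $\chi$-distributed entries (Silverstein, 1985). By rotational invariance, $\Gamma$ has the law of $O_1\Delta O_2$, where $O_1$, $O_2$ and $\Delta$ are independent and the $O_i$ are Haar distributed on $O(M)$.

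Second, one step of Kac's walk on $SO(M)$ rotates a uniformly chosen coordinate plane by a uniform angle. Its transition operator on $L_2(SO(M))$ is positive semi-definite and has spectral gap at least $c/M$ (Maslen, 2003).

**Matching moments.** Let $\tilde O_1$ and $\tilde O_2$ be independent products of $T$ steps of the walk, each followed by a random sign on the first coordinate. Every irreducible representation occurs in $L_2(SO(M))$. Therefore, for every $r$,
$$\|\mathbb E\tilde O_i^{\otimes r}-\mathbb EO_i^{\otimes r}\|_{\rm op}\le e^{-cT/M}.$$
Let $\Theta$ be block diagonal with $M/2$ independent uniform plane rotations, and set $U_0=\Theta\tilde O_1\Delta\tilde O_2$. The matrix $\Theta\Gamma$ is again standard Gaussian, so independence of the factors gives
$$\|\mathbb EU_0^{\otimes r}-\mathbb E\Gamma^{\otimes r}\|_{\rm op}\le2e^{-cT/M}\,\mathbb E\|\Gamma\|_F^r\le2e^{-cT/M}(M\sqrt r)^r.$$

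Fix an even $q_0\ge\max\{q,4\}$ and $\gamma_0\le1/10$. Choose $T=O(M(q_0\log(Mq_0)+\log(1/\gamma_0)))$ so that the right side is at most $\gamma_0M^{-q_0}$ for all $r\le q_0$. If $\|V\|_F=1$, the entries of $V$ have absolute sum at most $M$. The first $q_0$ moments of $Y=\langle V,U_0\rangle$ are then within $\gamma_0$ of those of a standard normal variable.

**Small arguments.** Let $\phi(s)=\mathbb Ee^{\mathrm isY}$. Taylor's formula gives, for $|s|\le1$,
$$|\phi(s)-e^{-s^2/2}|\le\gamma_1:=3\gamma_0+2^{1-q_0/2}.$$

**Large arguments.** Condition on all factors except $\Theta$. Then $Y=\sum_ir_i\cos(\theta_i+\theta_i^0)$ with independent uniform angles $\theta_i$. Its conditional characteristic function is the product of Bessel functions $\prod_iJ_0(sr_i)$.

The variable $S_0=\sum_ir_i^2$ is twice the conditional second moment of $Y$. Hence $\mathbb ES_0\ge1.9$ and $\mathbb ES_0^2\le4\mathbb EY^4\le13$. The Paley–Zygmund inequality gives $\mathbb P(S_0\ge1/2)\ge0.15$. Since $|J_0(r)|\le\exp(-c\min\{r^2,1\})$, there is an absolute $c'>0$ such that
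$$|\phi(s)|\le1-c'\qquad\text{for all }|s|\ge1.$$

**Summing copies.** Let $U$ be the sum of $S$ independent copies of $U_0$, divided by $\sqrt S$. If $\|V\|_F\le\sqrt S$, the error in (ii) is at most $S\gamma_1$. Otherwise it is at most $(1-c')^S+e^{-S/2}$. Expanding a monomial over the copies shows that the error in (i) is at most $\gamma_0(CSq)^q$.

It suffices to take $S=O(\log(1/\gamma))$, then $q_0=O(q+\log(1/\gamma))$, and finally $\gamma_0$ with $\log(1/\gamma_0)=O(q\log(2Sq)+\log(1/\gamma))$. The cost is $O(S(T+M))$. ∎

### B.4 Proof of Proposition 2

It is enough to reach accuracy $C\varepsilon$ for an absolute constant $C$, and then to rescale $\varepsilon$.

**Parameters.** Take $\eta=\varepsilon\lambda_0$ and $B=b/\lambda_0$. For an even integer $p$, set
$$L=\lceil2p\log_2B\rceil,\qquad m=\big\lceil(20pLJ/\varepsilon)^2\,\bar d\big\rceil.$$
Admissibility gives $\log m=O(\Lambda+\log p)$. We may thus choose $p=O(\Lambda)$ with $2^p\ge\max\{m,1/\delta\}$. We take $n$ as in the statement, so that $n\ge(\bar d+p)/\varepsilon^2$.

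Let $z(x)\in\mathbb R^{2mJ}$ list the real and imaginary parts of all the $H_{j,i}(x)/\sqrt m$. Set
$$\psi(x)=G_{\rm out}\,z(x)/\sqrt n,$$
where $G_{\rm out}$ is an $n\times2mJ$ standard Gaussian matrix. We first analyze this Gaussian construction, and then replace its matrices.

**Step 1: one network.** Fix $j$, and take $u(\omega)=R^{1/2}e_{j,\omega}$ in Appendix B.1. Define $A_l=\frac1m\sum_iX_{l,i}$. Then $A_0=R^{1/2}\Sigma_jR^{1/2}\preccurlyeq A'$. We have the recursion
$$\xi_{l,i}(\omega)=m^{-1/2}\sum_{i'}G_l(i,i')\,\xi_{l-1,i'}\big(\omega+W_l(i,\cdot)/\sqrt L\big).$$
It shows that, given the first $l-1$ layers, the operators $X_{l,1},\dots,X_{l,m}$ are independent and identically distributed with mean $A_{l-1}$.

By Eq. (5), Lemma 4 applies with $a=3\bar d$. Let $\tau_l=\max_i\operatorname{tr}X_{l,i}$. Then
$$\|\tau_l\|_p\le m^{1/p}\cdot12p\bar d\le t:=24p\bar d,\qquad\text{and}\qquad t^{1/p}\le2.$$
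Let $y$ be the maximum of $1$ and of the $L_p$-norms of $\|A_l\|_{\rm op}$ for $0\le l\le L$. It is finite because $\operatorname{tr}A_l\le\tau_l$.

The non-commutative Khintchine inequality (Buchholz, 2001) states that, for self-adjoint $X_i$, independent signs $\epsilon_i$ and even $p$,
$$\mathbb E\operatorname{tr}\Big(\sum_i\epsilon_iX_i\Big)^p\le p^{p/2}\operatorname{tr}\Big(\sum_iX_i^2\Big)^{p/2}.$$
We have $\sum_iX_{l,i}^2\preccurlyeq m\tau_lA_l$ and $\operatorname{tr}A_l^{p/2}\le\tau_l\|A_l\|_{\rm op}^{p/2-1}$. Conditional symmetrization and Hölder's inequality therefore give
$$[\![A_l-A_{l-1}]\!]_p\le2\sqrt{\frac pm}\Big(\mathbb E\,\tau_l^{p/2+1}\|A_l\|_{\rm op}^{p/2-1}\Big)^{1/p}\le4\sqrt{\frac{pty}m}\le\frac{\varepsilon\sqrt y}{LJ}.$$
Summing over $l$ gives $y\le2+\sqrt y$, so $y\le4$. Hence
$$[\![A_L-A_0]\!]_p\le2\varepsilon/J.$$
The scalar Khintchine inequality, applied to the traces in the same way, gives
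$$\|\operatorname{tr}A_L-\operatorname{tr}A_0\|_p\le2L\sqrt{p/m}\cdot12p\bar d\le(\bar d+p)/J.$$

**Step 2: all networks.** Let $\tilde A=R^{1/2}\big(\sum_iz_i\otimes z_i\big)R^{1/2}$. This is the real part of the sum of the $J$ operators $A_L$, while the $J$ operators $A_0$ sum to $A'$. Taking real parts preserves traces and does not increase Schatten norms. Thus
$$[\![\tilde A-A']\!]_p\le2\varepsilon,\qquad\big\|\|\tilde A\|_{\rm op}\big\|_p\le4,\qquad\|\operatorname{tr}\tilde A\|_p\le4(\bar d+p).\tag{7}$$

**Step 3: the output matrix.** Given $z$, the operator $\hat A$ is the sample covariance of $n$ independent centered Gaussian vectors with covariance $\tilde A$. The bound of Koltchinskii and Lounici (2017) for such operators reads, in moment form,
$$\Big(\mathbb E\big[\|\hat A-\tilde A\|_{\rm op}^p\,\big|\,z\big]\Big)^{1/p}\le C\Big(\sqrt{\|\tilde A\|_{\rm op}\,v/n}+v/n\Big),\qquad v=\operatorname{tr}\tilde A+p\|\tilde A\|_{\rm op}.$$
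By Eq. (7) and the Cauchy–Schwarz inequality, the $L_p$-norm of $\|\hat A-\tilde A\|_{\rm op}$ is at most $C\varepsilon$.

Gaussian moments give $\|\operatorname{tr}\hat A\|_p\le p\|\operatorname{tr}\tilde A\|_p$. Moreover,
$$\operatorname{tr}|\hat A-\tilde A|^p\le\|\hat A-\tilde A\|_{\rm op}^{p-1}(\operatorname{tr}\hat A+\operatorname{tr}\tilde A).$$
Hölder's inequality yields $[\![\hat A-\tilde A]\!]_p^p\le(C\varepsilon)^{p-1}\cdot8p(\bar d+p)$, and $8p(\bar d+p)/\varepsilon\le m\le2^p$. Combining this with Eqs. (5) and (7), we obtain an absolute constant $C_1$ such that
$$\mathbb E\operatorname{tr}(\hat A-A)^p\le(C_1\varepsilon)^p.\tag{8}$$

**Step 4: fast matrices.** Let $M$ be the least even integer with $M\ge\max\{D,2mJ,n\}$. Replace each of the $2JL+1$ Gaussian matrices by a submatrix of an independent matrix from Lemma 5, with $q=2p$ and with $\gamma$ to be chosen. We show that the left side of Eq. (8) changes by at most $\varepsilon^p$.

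By the path expansion, $\psi_i(x)$ is a sum of at most $12Jm^{L+1}$ terms. Each term is the product of three factors:

- a constant of modulus at most $\sqrt b$;
- a monomial of degree at most one in each of the matrices $G_l^{(j)}$ and $G_{\rm out}$;
- exponentials $e^{\mathrm i\langle V,W_l^{(j)}\rangle}$, with deterministic matrices $V$ that depend on $x$.

Consider a product of at most $2p$ feature values at arbitrary points. After expansion, the expectation of each term factors over the independent matrices. Each factor is either a value of a characteristic function, or a moment of degree at most $2p$, which is at most $(2p)^p$ in the Gaussian case. By Lemma 5, each factor changes by at most $\gamma$. The expectation of the whole product therefore changes by at most $\gamma\exp(\mathrm{poly}(\Lambda))$. This bound is uniform in the points, because Lemma 5(ii) holds for every $V$.

Let $E(x,y)=\psi(x)^\top\psi(y)-k(x,y)$. Expanding into at most $(n+1)^p$ products gives a bound of the same form for the change in $\mathbb E\prod_{e=1}^pE(x_e,y_e)$.

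Now $\operatorname{tr}(\hat A-A)^p=\operatorname{tr}\big(R(\hat\Sigma-\Sigma)\big)^p$, and $R=(I-A)/\lambda$. The operator $A$ has an integral kernel whose $L_1(\rho\otimes\rho)$-norm is at most $\|A\|_{\rm HS}\le\bar d^{1/2}$. The trace of a product of Hilbert–Schmidt operators is the cyclic integral of their kernels. Hence this trace is the integral of $\prod_eE(x_e,y_e)$ against a deterministic signed measure of total variation at most $\big((1+\bar d^{1/2})/\lambda_0\big)^p$.

The left side of Eq. (8) thus changes by at most $\gamma\exp(\mathrm{poly}(\Lambda))$. This is at most $\varepsilon^p$ for some $\gamma$ with $\log(1/\gamma)=\mathrm{poly}(\Lambda)$, chosen independently of $\rho$ and $\lambda$.

**Conclusion.** For the fast map, Markov's inequality gives
$$\mathbb P\big(\|\hat A-A\|_{\rm op}>2(C_1+1)\varepsilon\big)\le2^{-p}\le\delta,$$
which proves (b). One evaluation uses $O(JL)$ fast matrix-vector products and $O(JLm)$ other operations. Since $M\le D+n\cdot\mathrm{poly}(\Lambda)$, Lemma 5 gives (a). ∎

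### B.5 Proof of Proposition 3

Let $s=\lfloor c_0\log(1/\lambda)\rfloor$ for a small absolute constant $c_0$, and let $h=s^{-1/2}$. For $\lambda$ small enough, $s$ is large and $\lambda(s+1)\le4^{-s}$.

For a unit vector $e$, let $\rho_e$ be uniform on $\{0,he,\dots,she\}$. By Fubini's theorem, there is a realization of $(w_i,\omega_i)_{i\le n}$ for which Eq. (1) holds for a set of directions $e$ of measure at least $1-\lambda$. We fix this realization and call these directions good.

Let $P(t)=\sum_{j=0}^s\alpha_je^{\mathrm ijht}$, with $\sum_j|\alpha_j|\le1$ and $|P|$ even. Eq. (1) extends to complex functions. Apply it to $f(jhe)=(s+1)\alpha_j$, for which $\|f\|^2\le s+1$. For good $e$ and a standard normal $Z$, this gives
$$\Big|\sum_iw_i|P(\omega_i^\top e)|^2-\mathbb E|P(Z)|^2\Big|\le\frac12\big(\mathbb E|P(Z)|^2+4^{-s}\big).\tag{9}$$

**Some long frequency has a large weight.** The choice $P=1$ gives $\sum_iw_i\le2$.

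Next take $P(t)=(1-e^{\mathrm i\tau t})/2$ with $\tau=h\lceil\sqrt s\rceil\in[1,2]$. Then $|P(t)|^2\le\min\{t^2,1\}$ and $\mathbb E|P(Z)|^2\ge0.19$. Averaging Eq. (9) over the good directions gives
$$\sum_iw_i\min\{\|\omega_i\|^2/D,\,1\}\ge0.08.$$
The indices with $\|\omega_i\|^2<0.02D$ contribute at most $0.04$. Hence there is an index $i$ with
$$\|\omega_i\|^2\ge0.02D\qquad\text{and}\qquad w_i\ge\frac1{25n}.$$

**That weight must be small.** Take $P(t)=\big((1-e^{\mathrm iht})/2\big)^s$. Then $|P(t)|^2=\sin^{2s}(ht/2)$, and
$$\mathbb E|P(Z)|^2\le(h/2)^{2s}(2s-1)!!\le4^{-s}.$$
If some good direction satisfies $\cos(h\,\omega_i^\top e)\le0$, then Eq. (9) gives $w_i2^{-s}\le2\cdot4^{-s}$. This implies $n\ge2^s/50$, which is the claim.

It remains to find such a direction. For uniform $e$, the density of $|e_1|$ is non-increasing. Beyond $\pi/2$, each interval on which the cosine is positive is preceded by an interval of equal length on which it is non-positive. Therefore
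$$\mathbb P\big(\cos(h\,\omega_i^\top e)\le0\big)\ge\tfrac12\,\mathbb P\big(h\|\omega_i\|\,|e_1|\ge\pi/2\big)\ge\tfrac12\,\mathbb P\big(|e_1|\ge12\sqrt{s/D}\big).$$
The density of $e_1$ at $u\in[0,1/2]$ is at least $c\sqrt D\,e^{-Du^2}$. Since $s/D\le c_0$, we may integrate this bound over $[12\sqrt{s/D},\,24\sqrt{s/D}]$. The probability above is thus at least $c'e^{-576s}$. This exceeds $\lambda$ when $c_0$ and $\lambda_*$ are small enough, so the event contains a good direction. ∎
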